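# How Many Linear Features Survive Higher-Order Moment Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-source bound of Peng et al. charges a learner for every cross-moment on which a source and the target disagree. We ask how many features can be kept when all these charges are removed up to order $k$. We consider $N$ sources and one target with compactly supported densities on $\mathbb R^d$, a shared linear feature extractor, and one positive scalar gain per domain. The gain may be random, which is necessary from order four on.

We prove three results. First, exact alignment of three moments preserves $\Theta(\sqrt{d/N})$ features in the worst case, once $d/N$ exceeds an absolute constant. Second, for fixed $N$ the answer is $\Theta(d^{1/3})$ at order four and $\Theta(d^{1/4})$ at order five, and it is at least a positive power of $d$ at every order. Third, we construct nearly identical domains on which exact alignment to any fixed order $k\ge3$ drives the accuracy of a $d$-class task to zero.

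The positive results come from a polynomial bound in the Gromov–Milman theorem on real forms. This bound has the optimal exponent for degrees up to five.

## 1. Introduction

Moment matching is a standard way to reduce domain shift. Peng et al. [1] extend it to several sources by aligning every pair of domains. Their bound on the target error contains the term

$$\sum_{j=1}^N\alpha_j\,a_{n_\epsilon^j}\sum_{\ell=1}^{n_\epsilon^j}d_{CM^\ell}(\mathcal D_j,\mathcal D_T),\tag{1}$$

where $d_{CM^\ell}$ is the sum of the absolute differences of all cross-moments of order $\ell$. Their algorithm stops at order two. The obvious improvement is to align higher orders as well.

Two difficulties arise. (1) Matching order $k$ on $r$ features imposes on the order of $Nr^k$ equations, while a linear extractor has only $dr$ parameters. (2) Spare parameters do not guarantee a solution, because the equations are real and some have even degree.

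In this paper, we measure how far the improvement can go for linear extractors with scalar gains. Table 1 summarizes the results.

| Orders matched | Features that can always be kept | Worst-case upper bound | Gains used |
|---|---|---|---|
| $\le3$ | $(d/N)^{1/2}$ | $(d/N)^{1/2}$ | constant |
| $\le4$ | $d^{1/3}/N^{4/3}$ | $(d/N)^{1/3}$ | random |
| $\le5$ | $d^{1/4}/N^{5/4}$ | $(d/N)^{1/4}$ | random |
| $\le k$, $k\ge6$ | $d^{1/\gamma_k}/N^2$ | $(d/N)^{1/(k-1)}$ | random |

*Table 1. Number of exactly aligned features, up to rounding and constants depending on $k$. Here $\gamma_k=(k-1)\,(2\lfloor k/2\rfloor-3)!!$.*

The guarantees follow from a statement about polynomials. Gromov and Milman conjectured that a real form of even degree $k$, in sufficiently many variables, equals a multiple of $|x|^k$ on some $r$-dimensional subspace [2]. Dol'nikov and Karasev proved this without an explicit bound in general [3]. We show that $O_k(r^{\gamma_k})$ variables suffice, and that the right number for quartics is $\Theta(r^3)$. To our knowledge, no polynomial bound was known in any even degree above two.

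## 2. Related Work

**Moment Matching.** Practical methods align covariances [4], coordinatewise higher moments [5], or third- and fourth-order moment tensors [6]. The bounds of Peng et al. [1] and Zellinger et al. [7] describe the target error when moments are close. We study whether features with equal moments exist, and how many there can be. Zhao et al. [8] show that invariance can hurt when label distributions differ. Our negative example has a different cause, namely loss of dimension.

**Scalar Compressions.** At order two, the problem is to make $M$ quadratic forms scalar on a common $r$-dimensional subspace. The Hermitian version comes from quantum error correction, where ambient dimension $O(M^2r)$ is known to suffice [9, 10]. Liu [11] proves that dimension $M+2$ suffices for $r=2$, using four variations whose combined curvature excludes a positive minimum.

We borrow that idea of adding curvatures. Our new steps are to apply it in every degree by working modulo $|u|^2$, to iterate the resulting divisibility, and to turn the curvature identity into a bound on the Morse index.

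**Dvoretzky-Type Theorems.** Birch [12] proved that real forms of odd degree in enough variables vanish on a large subspace. Explicit polynomial bounds for this case are in [3]. The proof for even degrees in [3] uses a Borsuk–Ulam property of non-abelian groups and is not quantitative. Klartag and Moshe [13] give a polynomial bound in Dvoretzky's theorem, including a version for several convex bodies. That result concerns approximate roundness, whereas we need exact identities.

## 3. The Alignment Problem and Its Hard Instances

A *domain* is the law of a random vector in $\mathbb R^d$ with a compactly supported density. We write $\xi_1,\dots,\xi_N$ for the sources and $\xi_T$ for the target. A *gain* is a bounded, almost surely positive random variable independent of the input.

**Definition 1.** A matrix $X\in\mathbb R^{d\times r}$ of rank $r$ is *$k$-aligning* if there are gains $S_j$ such that the features

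$$Z_j=S_jX^\top\xi_j,\qquad j\in\{1,\dots,N,T\},$$

have the same cross-moments of orders $1,\dots,k$. Let $R_k(d,N)$ be the largest $r$ such that every collection of $N$ sources and one target has a $k$-aligning matrix of rank $r$. We set $R_k(d,N)=0$ if there is no such $r$.

On aligned features, all terms of (1) with $\ell\le k$ vanish, and so do the source–source divergences of these orders. A gain changes no prediction of a bias-free linear classifier.

Gains cannot be dispensed with. If $\xi_1=2\xi_T$, no nonzero linear feature has equal second moments in the two domains. Constant gains fail at order four. Indeed, let $\xi_1=A\xi_T$ for a nonconstant gain $A$. In every direction $w\ne0$, the scale-invariant ratio $\mathbb E(w\cdot\xi)^4/(\mathbb E(w\cdot\xi)^2)^2$ then differs between the domains by the factor $\mathbb EA^4/(\mathbb EA^2)^2>1$.

A *form* is a homogeneous real polynomial. The space $\mathcal P_\ell(\mathbb R^r)$ of forms of degree $\ell$ has dimension

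$$s(r,\ell)=\binom{r+\ell-1}{\ell}\le r^\ell .$$

We put $\mathcal P_{-1}=\{0\}$ and $s(r,-1)=0$.

**Theorem 1.** *Let $k,d\ge2$, $N\ge1$ and $0<\eta<1$. Let the target be uniform on the unit ball of $\mathbb R^d$. There are $N$ sources with the following properties.*

*(a) Each source has density between $1-\eta$ and $1+\eta$ relative to the target, and shares its moments up to order $k-1$.*

*(b) The rank $r$ of every $k$-aligning matrix satisfies*

$$N\big(s(r,k)-1\big)\le r(d-r).\tag{2}$$

*In particular, $r\le\max\{1,(k!\,d/N)^{1/(k-1)}\}$.*

*(c) Label all domains by the linear $d$-class rule $x\mapsto\arg\max_i x_i$. Every classifier on $r$ aligned features has target accuracy at most $16r/d+O(d^{-1/8})$, with an absolute implied constant.*

Adaptation is easy on these domains before alignment. The labels are realizable, and the target error of any classifier is at most $(1-\eta)^{-1}$ times its source error. After exact alignment to a fixed order $k\ge3$, the target error tends to one as $d\to\infty$.

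## 4. Higher-Order Moment Matching for Multi-Source DA

We choose features on which the moments of every domain, up to order $k$, are rotation invariant. The domains then differ by one number at each even order, and the gains remove these differences.

**Definition 2.** A form of degree $\ell$ is *radial* on a subspace if it equals $c|x|^\ell$ there for some $c\in\mathbb R$. For odd $\ell$ this means that it vanishes there.

For $k\ge2$, put $h=\lfloor k/2\rfloor$, $b_0=0$ and $b_i=1+(2i-1)b_{i-1}$. With $(-1)!!=1$, define

$$\gamma_k=(k-1)(2h-3)!!,\qquad \beta_k=1+(k-1)b_{h-1}.$$

For $k=2,3,4,5$, the pairs $(\gamma_k,\beta_k)$ are $(1,1)$, $(2,1)$, $(3,4)$ and $(4,5)$. We always have $\beta_k\le2\gamma_k$ (see the Appendix).

**Theorem 2.** *Let $k\ge2$ and $M,r\ge1$. If*

$$d\ge(4M)^{\beta_k}r^{\gamma_k},$$

*then any $M$ forms of degree at most $k$ on $\mathbb R^d$ are radial on a common $r$-dimensional subspace.*

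Lemma 4 in the Appendix shows that the exponent of $r$ must be at least $k-1$. Thus $\gamma_k$ is optimal for $k\le5$.

**Theorem 3.** *For all $k,d\ge2$ and $N\ge1$,*

$$\left\lfloor\left(\frac{d}{(4k(N+1))^{\beta_k}}\right)^{1/\gamma_k}\right\rfloor\le R_k(d,N)\le\max\left\{1,\left(\frac{k!\,d}{N}\right)^{1/(k-1)}\right\}.$$

*The lower bound is achieved by a matrix with orthonormal columns. For $k\le3$ it is achieved with constant gains.*

### 4.1. Theoretical Insight

Let $X$ have orthonormal columns, let $p$ have degree $\ell$, and write $P(u)=p(Xu)$. Choose a new direction $y$ in which $p$ has no first-order variation along the range of $X$. Tilt each column of $X$ towards $y$ in turn. The second-order changes of $P$ add up to

$$|u|^2g(u)-\ell P(u),$$

where $g$ is a form over which we have no control.

Modulo $|u|^2$, the unknown term disappears and $P$ contracts. The distance from $P$ to the multiples of $|u|^2$ therefore has no positive local minimum. This gives a subspace on which $P=|u|^2q$. The factorization persists on smaller subspaces, so we can continue with $q$, whose degree is lower by two.

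Treating odd forms in the same way would lose too many dimensions. However, the contraction occurs for many independent $y$. Critical points with positive value then have large Morse index, and the Borsuk–Ulam theorem removes all odd forms in the first step. This gives the optimal exponents at orders three and five. Full proofs are in the Appendix.

## 5. Examples

**DomainNet.** Five sources and a 2048-dimensional backbone correspond to the DomainNet setting of [1] with ResNet-101. Proposition 7 in the Appendix, followed by the choice of gains in Section D, aligns three moments whenever

$$d>r+(N+1)\big(1+r+r(r+1)/2+r^2\big).$$

This holds for $r=14$, while (2) fails for $r\ge48$. Hence

$$14\le R_3(2048,5)\le47 .$$

These are worst-case bounds and are not measurements on the dataset.

**One Quartic.** Let $n(r)$ be the least dimension in which every quartic form is radial on some $r$-dimensional subspace. Apply Proposition 7 to the quartic with output dimension $2r+1$, and then to its quadratic quotient. Together with Lemma 4, this gives for $r\ge2$

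$$\frac{r^3}{24}\le n(r)\le\binom{2r+3}{3}+2r+2=\Big(\frac43+o(1)\Big)r^3 .$$

## 6. Conclusion

We have shown that linear features with scalar gains can remove the cross-moment terms of (1) up to any fixed order while keeping a polynomial number of dimensions. The number is optimal up to constants in both $d$ and $N$ at order three, and in $d$ at orders four and five.

The exponent of $d$ for $k\ge6$ and the dependence on $N$ for $k\ge4$ remain open. Our results concern exact alignment of population moments and give no efficient algorithm. They also give no guarantee that aligned features predict the labels, and Theorem 1 shows that no such guarantee holds in general.

## 7. Appendix

Section A proves Theorem 1. Section B gives a topological lemma. Sections C and D prove Theorems 2 and 3.

### A. Proof of Theorem 1

We begin with a standard dimension count.

**Lemma 4.** *Let $k\ge2$ and $1\le r\le d$. If $M(s(r,k)-1)>r(d-r)$, then almost every $M$-tuple in $\mathcal P_k(\mathbb R^d)^M$ is radial on no common $r$-dimensional subspace. For $r\ge2$, the hypothesis holds whenever $Mr^{k-1}\ge k!\,d$.*

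*Proof.* Restriction to an $r$-dimensional subspace $E$ maps $\mathcal P_k(\mathbb R^d)$ onto a space of dimension $s(r,k)$. The radial forms in that space span at most one dimension. So the tuples radial on $E$ form a subspace of codimension at least $M(s(r,k)-1)$.

As $E$ varies, these subspaces form a smooth vector bundle over the Grassmannian, which has dimension $r(d-r)$. The total space has smaller dimension than $\mathcal P_k(\mathbb R^d)^M$, so its image there has measure zero.

For the last claim, write $r^k/k!=\sum_{|\alpha|=k}1/\alpha!$. This sum has $s(r,k)$ terms. Each is at most $1$, and at least $r\ge2$ of them are at most $1/2$. Hence $s(r,k)-1\ge r^k/k!$. ∎

*Proof of Theorem 1(a) and (b).* Let $\mu$ be the target law. Let $\mathcal O$ be the space of polynomials of degree at most $k$ that are orthogonal in $L^2(\mu)$ to all polynomials of lower degree than $k$. It has dimension $s(d,k)$. For $\phi\in\mathcal O$, put

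$$p_\phi(w)=\int(w\cdot x)^k\phi(x)\,d\mu(x).$$

If $p_\phi=0$, then $\phi$ is also orthogonal to all monomials of degree $k$, so $\phi=0$. Thus $\phi\mapsto p_\phi$ is an isomorphism from $\mathcal O$ onto $\mathcal P_k(\mathbb R^d)$.

Choose $\phi_1,\dots,\phi_N$ with $|\phi_j|\le\eta$ on the ball, such that $(p_{\phi_j})_j$ avoids the null set of Lemma 4 for every $r\le d$ violating (2). The sources $(1+\phi_j)\mu$ satisfy (a).

The form $p_T(w)=\mathbb E(w\cdot\xi_T)^k$ is radial on $\mathbb R^d$. If $X$ is $k$-aligning, then

$$\mathbb E[S_j^k]\,(p_T+p_{\phi_j})(Xu)=\mathbb E[S_T^k]\,p_T(Xu)\qquad\text{for all }u.$$

Since $\mathbb E[S_j^k]>0$, each $p_{\phi_j}$ is radial on the range of $X$. This proves (2). The last claim of Lemma 4 gives the bound on $r$. ∎

*Proof of Theorem 1(c).* We may assume $r<d$. Write $\xi_T=\rho g/|g|$, where $g$ is standard Gaussian and $\rho$ is independent of $g$. The label is $c=\arg\max_i g_i$.

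Let $\Pi$ be the orthogonal projection onto the range of $X$, and put $a=\Pi g$ and $b=g-a$. The prediction $\hat c$ is a function of $(a,|b|,\rho,S_T)$. Let

$$\tau=\sqrt{\log d},\qquad J=\{i:|\Pi e_i|^2>1/16\}.$$

Since $\operatorname{tr}\Pi=r$, we have $|J|\le16r$. If $\hat c=c$, at least one of the following events occurs.

1. $c\in J$. This has probability at most $16r/d$.
2. $\max_i g_i<\tau$. This has probability at most $\exp(-d\,\mathbb P(g_1\ge\tau))=\exp(-\Omega(\sqrt{d/\log d}))$.
3. $a_i\ge\tau/2$ for some $i\notin J$. This has probability at most $de^{-2\tau^2}=1/d$.
4. $b_{\hat c}\ge\tau/2$.

Given $(a,|b|,\rho,S_T)$, the vector $b$ is uniform on a sphere in $\ker\Pi$. The conditional probability of the fourth event is therefore at most that of $b\cdot v\ge\tau/2$, for a fixed unit vector $v\in\ker\Pi$. Since $b\cdot v$ is standard Gaussian, the fourth event has probability at most $e^{-\tau^2/8}=d^{-1/8}$. Adding the four bounds proves (c). ∎

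### B. A Borsuk–Ulam Lemma

Let $V=\{X\in\mathbb R^{d\times r}:X^\top X=I\}$, with $r<d$. The *index* of a critical point is the largest dimension of a subspace on which the Hessian is negative definite. We use three classical facts [14, 15].

- The manifold $V$ is $(d-r-1)$-connected. Extending over hemispheres therefore gives a continuous odd map $\mathbb S^m\to V$ for every $m\le d-r$.
- Morse functions are $C^2$-dense on a closed manifold $B$. If all critical points of a Morse function above a regular value $c$ have index greater than $m$, then $B$ is obtained, up to homotopy, by attaching cells of dimension greater than $m$ to the sublevel set at $c$. Every map from an $m$-dimensional CW complex to $B$ is then homotopic to a map into that sublevel set.
- Every continuous odd map $\mathbb S^m\to\mathbb R^m$ has a zero (Borsuk–Ulam).

**Lemma 5.** *Let $0\le m\le d-r$, and let $F:V\to[0,\infty)$ be smooth and even. Suppose that every critical point with $F>0$ has index greater than $m$. Then every continuous odd map $\Psi:V\to\mathbb R^m$ has a zero in $\{F=0\}$.*

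*Proof.* A minimizer of $F$ has index zero, so $\{F=0\}$ is nonempty. This settles the case $m=0$.

Let $m\ge1$, and suppose the conclusion fails. By compactness, $\Psi$ has no zero in $\{F\le3\varepsilon\}$ for some $\varepsilon>0$. The function $F$ descends to the closed manifold $B=V/\{\pm1\}$.

Choose a Morse function $\tilde F$ on $B$ with $|\tilde F-F|<\varepsilon/2$, all of whose critical points in $\{F\ge\varepsilon/2\}$ have index greater than $m$. Any sufficiently close $C^2$ approximation has this property. Otherwise, critical points of index at most $m$ of a sequence of approximations would accumulate at a critical point of $F$ with $F\ge\varepsilon/2$. The Hessian there is negative definite on an $(m+1)$-dimensional subspace, and this is an open condition.

Take a regular value $c\in(\varepsilon,2\varepsilon)$ of $\tilde F$. All critical points above $c$ have index greater than $m$, and $\{\tilde F\le c\}\subset\{F\le3\varepsilon\}$.

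An odd map $\mathbb S^m\to V$ induces a map $\mathbb{RP}^m\to B$, which we deform into $\{\tilde F\le c\}$. Lift the homotopy through the double cover $V\to B$. By uniqueness of lifts, it remains odd. We obtain an odd map from $\mathbb S^m$ into $\{F\le3\varepsilon\}\subset V$. Its composition with $\Psi$ contradicts the Borsuk–Ulam theorem. ∎

### C. Proof of Theorem 2

Let $p_1,\dots,p_M$ be forms on $\mathbb R^d$ of degrees $\ell_1,\dots,\ell_M\ge1$. Fix any inner product on each $\mathcal P_\ell(\mathbb R^r)$. On each of these spaces, let $\pi$ denote the orthogonal projection whose kernel is $|u|^2\mathcal P_{\ell-2}(\mathbb R^r)$. Define

$$F(X)=\sum_{i=1}^M\|\pi(p_i\circ X)\|^2,\qquad D=\sum_{i=1}^M s(r,\ell_i-1),\qquad m=\sum_{i:\ \ell_i\text{ odd}}s(r,\ell_i-2).$$

The function $F$ is smooth and even on $V$.

**Lemma 6.** *Every critical point of $F$ with $F>0$ has index at least $(d-r-D)/r$.*

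*Proof.* Let $X$ be such a point, with columns $x_1,\dots,x_r$, and put $P_i=p_i\circ X$. Consider the subspace

$$U=\{y\in\mathbb R^d:\ X^\top y=0\ \text{ and }\ (\partial_yp_i)\circ X=0\text{ for all }i\}.$$

The form $(\partial_yp_i)\circ X$ has $s(r,\ell_i-1)$ coefficients, each linear in $y$. Hence $\dim U\ge d-r-D$.

Fix a unit vector $y\in U$ and $a\in\{1,\dots,r\}$. Replacing $x_a$ by $x_a\cos t+y\sin t$ gives a curve $X_t$ in $V$ with initial velocity $ye_a^\top$. It satisfies

$$X_tu=Xu+u_a\Big(ty-\frac{t^2}2x_a\Big)+O(t^3).$$

Put $g_i=(\partial_y^2p_i)\circ X$, which does not depend on $a$. The first-order term of $p_i\circ X_t$ vanishes because $y\in U$. Also $(\partial_{x_a}p_i)\circ X=\partial P_i/\partial u_a$. Therefore

$$p_i\circ X_t=P_i+\frac{t^2}2\Big(u_a^2g_i-u_a\frac{\partial P_i}{\partial u_a}\Big)+O(t^3).$$

Since $X$ is critical, its Hessian quadratic form $H$ can be computed along any curve. Thus

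$$H(ye_a^\top)=2\sum_i\Big\langle\pi P_i,\ \pi\Big(u_a^2g_i-u_a\frac{\partial P_i}{\partial u_a}\Big)\Big\rangle .$$

Now sum over $a$. We have $\pi(|u|^2g_i)=0$, and Euler's identity gives $\sum_au_a\,\partial P_i/\partial u_a=\ell_iP_i$. Hence

$$\sum_{a=1}^rH(ye_a^\top)=-2\sum_i\ell_i\|\pi P_i\|^2<0.\tag{3}$$

Let $\iota$ be the index. The form $H$ is nonnegative on a subspace $L$ of codimension $\iota$ in the tangent space. Requiring $ye_a^\top\in L$ for all $a$ imposes at most $r\iota$ linear conditions on $y\in U$. By (3), only $y=0$ satisfies them. So $r\iota\ge\dim U$. ∎

**Proposition 7.** *If $d>r+D+rm$, there is $X\in V$ such that $p_i\circ X=0$ whenever $\ell_i$ is odd, and $p_i\circ X$ is divisible by $|u|^2$ whenever $\ell_i$ is even. If all degrees are at most $k$, where $k\ge2$, it suffices that $d\ge4Mr^{k-1}$.*

*Proof.* By Lemma 6, critical points with $F>0$ have index greater than $m$. Also $m\le d-r$. The map

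$$\Psi(X)=\big(p_i\circ X-\pi(p_i\circ X)\big)_{i:\ \ell_i\text{ odd}}$$

is continuous and odd, and takes values in a space of dimension $m$. Lemma 5 gives $X$ with $F(X)=0$ and $\Psi(X)=0$. The first equation makes every $p_i\circ X$ divisible by $|u|^2$. The two together make the odd forms vanish.

For the last claim, each of $r$, $D$ and $rm$ is at most $Mr^{k-1}$. ∎

*Proof of Theorem 2.* Forms of degree zero are already radial, and we discard them whenever they appear. Put

$$r_0=r,\qquad r_i=4Mr_{i-1}^{2i-1}\quad(1\le i\le h-1).$$

By induction, $r_i=(4M)^{b_i}r^{(2i-1)!!}$. The hypothesis therefore reads $d\ge4Mr_{h-1}^{k-1}$.

Proposition 7 gives a subspace of dimension $r_{h-1}$ on which all odd forms vanish. On it, each even form is $|x|^2$ times a form of even degree at most $2(h-1)$.

Suppose we have reached a subspace of dimension $r_i$, with $i\ge1$, on which each even form is a power of $|x|^2$ times a form of even degree at most $2i$. Identify this subspace isometrically with $\mathbb R^{r_i}$. Apply Proposition 7 to the nonconstant quotients, of which there are at most $M$. We obtain a subspace of dimension $r_{i-1}$ on which each of them has a further factor $|x|^2$. If there are no nonconstant quotients, any subspace of that dimension will do. All earlier identities persist under restriction.

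At $i=0$ the dimension is $r$ and all quotients are constant, which proves the theorem. ∎

To verify $\beta_k\le2\gamma_k$, note that

$$\frac{b_i}{(2i-1)!!}=\sum_{j=1}^i\frac1{(2j-1)!!}\le\frac32 .$$

So $\beta_k\le1+\frac32\gamma_k\le2\gamma_k$ for $k\ge3$, and $\beta_2=\gamma_2=1$.

### D. Proof of Theorem 3

The upper bound is Theorem 1(b). Let $r$ be the claimed lower bound, and assume $r\ge1$. Apply Theorem 2 to the $k(N+1)$ forms

$$w\mapsto\mathbb E(w\cdot\xi_j)^\ell,\qquad 1\le\ell\le k,\quad j\in\{1,\dots,N,T\}.$$

Let the columns of $X$ be an orthonormal basis of the resulting subspace, and put $Y_j=X^\top\xi_j$. Then

$$\mathbb E(u\cdot Y_j)^\ell=c_{j,\ell}|u|^\ell\qquad(\ell\le k),$$

with $c_{j,\ell}=0$ for odd $\ell$. For even $\ell$, averaging over unit vectors $u$ gives $c_{j,\ell}=\kappa_{r,\ell}\,\mathbb E|Y_j|^\ell$, where $\kappa_{r,\ell}$ depends only on $r$ and $\ell$.

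If $k\le3$, take $S_j=(\mathbb E|Y_j|^2)^{-1/2}$. The odd moments up to order $k$ vanish, and all second-moment matrices equal $I/r$.

For general $k$, take mutually independent copies $Y_i'$ of the $Y_i$, independent of the inputs, and set

$$S_j=\prod_{i\ne j}|Y_i'|,$$

where $i$ ranges over the sources and the target. Compact support makes $S_j$ bounded, and the existence of densities makes it almost surely positive. The odd moments of $Z_j=S_jY_j$ up to order $k$ vanish. For even $\ell\le k$,

$$\mathbb E(u\cdot Z_j)^\ell=\kappa_{r,\ell}\,|u|^\ell\prod_i\mathbb E|Y_i|^\ell,$$

which does not depend on $j$. Comparing coefficients in $u$ shows that all cross-moments up to order $k$ agree. ∎
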